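\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\mapping}{\textsc{SpeedScaling}\xspace}
\newcommand{\scheduling}{\textsc{Speeds\&Scheduling}\xspace}
\newcommand{\knp}{\textsc{KNP-D-sched}\xspace}
\newcommand{\thr}{\textsc{THR-D-sched}\xspace}

\title{Approximation Thresholds for Energy Minimization in DAG Scheduling: Algorithms and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task graph must be executed before a deadline on $m$ cores that consume power $s^\alpha$ at speed $s$, where $m$ is part of the input. Three approximation ratios are known for minimizing the energy: $2^{\alpha-1}$ for continuous speeds, $r^{\alpha-1}$ for discrete speeds and a given mapping, and $(2r)^{\alpha-1}$ for discrete speeds in general. Here $r$ is the largest ratio of consecutive speeds. We determine which of them can be improved. The first is optimal under the layered-graph hypothesis of Bazzi and Norouzi-Fard. The second is optimal for every fixed set of speeds under the Unique Games Conjecture.

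For the third problem we identify an explicit constant $\rho=\rho(r,\alpha)<2r$. Our algorithm approaches the ratio $\rho^{\alpha-1}$ against schedules in which each task takes a vanishing fraction of the deadline and all speeds stay slightly more than a factor $\rho$ below the top speed. Under the layered-graph hypothesis, this ratio is best possible for the class of speed sets of ratio $r$. This holds for all $r$ and $\alpha$ against continuous-speed schedules, and also against discrete-speed schedules if $\alpha\ge3$, or if $\alpha\ge2$ and $r\le2$. For $\alpha=3$ and $r=2$ the threshold is about $7.53$, compared with the previous ratio $16$. Without a bound on task lengths, and with a somewhat larger speed reserve, we obtain about $10.16$.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------

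A multiprocessor system-on-chip (MPSoC) can save energy by slowing down its cores whenever an application has time to spare. For a task graph with a deadline, the run-time system then has to choose a core, a starting time and a speed for every task. These decisions interact, and real cores offer only a finite list of speeds.

The theory of speed scaling goes back to Yao et al.~\cite{YDS}. Pruhs et al.~\cite{PSU} considered precedence constraints and approximated the makespan under an energy budget within a polylogarithmic factor. Felber and Meyerson~\cite{FM} and Bampis et al.~\cite{BLL} reached the factor $2-1/m$ of Graham's list scheduling~\cite{Graham}. Aupy et al.~\cite{ABDR} studied continuous and discrete speeds for a given mapping of tasks to cores. Simon et al.~\cite{SFMT} developed these results into a portfolio of run-time algorithms for minimizing energy under a deadline. Their ratios are $2^{\alpha-1}$ for continuous speeds, $r^{\alpha-1}$ for discrete speeds with a given mapping, and $(2r)^{\alpha-1}$ when discrete speeds and the schedule are both to be found. The first and third ratios assume that an optimal schedule stays a factor $2$ below the top speed.

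For cores of fixed speed, Graham's factor cannot be improved. Svensson~\cite{Sve11} showed this under a variant of the Unique Games Conjecture, and Bazzi and Norouzi-Fard~\cite{BN} extended it to preemptive schedules under a hypothesis on layered graphs. Jansen and Ohnesorge~\cite{JO} recently proved a layered-graph property of this kind and obtained NP-hardness. These statements do not settle the energy problem. For example, a layer of $m+1$ equal tasks takes twice as long as a layer of $m$ tasks at fixed speed, whereas for large $m$ it costs little to run two of them twice as fast. To our knowledge, the following questions have remained open.

\begin{itemize}
\item {\bf Does the freedom to choose speeds help to beat Graham's factor?}
\item {\bf Can speeds be rounded at a smaller loss than by rounding all of them up?}
\item {\bf Do the losses from scheduling and from rounding multiply?} If not, what is the correct ratio?
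\end{itemize}

We answer the first question negatively under the hypothesis of~\cite{BN} (Theorem~\ref{thm:cont}). For a given mapping and without a speed reserve, we answer the second one negatively under the Unique Games Conjecture (Theorem~\ref{thm:map}). A proof of that conjecture has recently been released~\cite{OAI}.

Our main contribution concerns the third question. The losses do not multiply. Rounding stretches the paths of the graph by a factor $\kappa$ and the total processing time by a smaller factor $\eta$, and the relevant constant is their sum $\rho$:
\begin{equation}\label{eq:const}
\kappa=\frac{\alpha-1}{\alpha}\cdot\frac{r^\alpha-1}{r^{\alpha-1}-1},\qquad
\eta=\frac{\kappa}{r}\left(\frac{r^\alpha-1}{\alpha(r-1)}\right)^{\frac1{\alpha-1}},\qquad
\rho=\kappa+\eta .
\end{equation}
We give an algorithm of ratio $h^{\alpha-1}$ with $h=\rho+5(r-1)\delta$ against schedules in which no task takes more than a fraction $\delta$ of the deadline (Theorem~\ref{thm:thr}). For arbitrary task lengths we obtain $h=r+\eta<2r$ (Theorem~\ref{thm:knp}). In both cases the compared schedule must stay a factor $h$ below the top speed, in place of the factor $2$ in~\cite{SFMT}. Both algorithms solve one convex program and then need only near-linear time.

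Under the hypothesis of~\cite{BN}, the ratio $\rho^{\alpha-1}$ cannot be improved, however small $\delta$ and however large the reserve (Theorem~\ref{thm:lower}). Against continuous-speed schedules this holds for all $r$ and $\alpha$. Against the discrete optimum we prove it for $\alpha\ge3$, and for $\alpha\ge2$ with $r\le2$.

Several ingredients come from earlier work. The convex program is that of~\cite{BLL,SFMT}. Threshold rounding of processing times was used by Skutella~\cite{Sku} for the time-cost tradeoff problem, and combined with list scheduling by Lep\`ere et al.~\cite{LTW}. The pipelined layers follow~\cite{BN}, and Theorem~\ref{thm:map} adapts a reduction of Svensson~\cite{Sve13}. What we add is a rounding that is simultaneously optimal for paths and for total processing time, a way to meet a hard deadline with it, and task weights and speed sets that match it exactly.

%--------------------------------------------------------------------
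\section{Formal problem definition and notation}
%--------------------------------------------------------------------

We use the model of~\cite{SFMT}. An instance has $m$ identical cores, a deadline $D$, and a directed acyclic graph $G=(V,E)$ of $n$ tasks with weights $w_j\ge0$. A task runs without interruption on one core at one speed $s_j$, after all its predecessors have finished. It takes time $w_j/s_j$ and consumes energy $w_js_j^{\beta}$, where $\alpha>1$ is a constant and $\beta=\alpha-1$. A schedule is \emph{feasible} if it ends by time $D$.

In the \emph{continuous model}, the eligible speeds form an interval $[s_{\min},s_{\max}]$. In the \emph{discrete model}, they are $s_{\min}=v_1<\dots<v_k=s_{\max}$, and $r=\max_i v_{i+1}/v_i$. We minimize the energy in two settings:
\begin{itemize}
\item \mapping: the mapping and the order on each core are encoded in $G$, and only the speeds are chosen.
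\item \scheduling: cores, starting times and speeds are chosen.
\end{itemize}

A schedule has \emph{reserve} $H$ if its speeds, eligible or not, lie in $[s_{\min},s_{\max}/H]$. It is \emph{$\delta$-fine} if no task runs longer than $\delta D$. An algorithm has \emph{ratio $c$ against} a class of schedules if the following holds: whenever the class contains a feasible schedule of energy $\En$, the algorithm returns a feasible schedule with eligible speeds and energy at most $c\,\En$. If the class contains an optimal schedule, this is a $c$-approximation in the usual sense. As in~\cite{SFMT}, we disregard the arbitrarily small errors of solving convex programs and evaluating powers.

Given processing times, let $W$ be their sum, called the \emph{volume}, and let $L$ be the length of a longest path. List scheduling~\cite{Graham} produces a schedule of length at most
\begin{equation}\label{eq:graham}
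W/m+(1-1/m)L .
\end{equation}

Our lower bounds for \scheduling use the following hypothesis in its original form.

\begin{hypothesis}[Bazzi and Norouzi-Fard~\cite{BN}]\label{hyp}
Fix $\varepsilon,\gamma>0$ and integers $Q,t\ge2$. Consider graphs with layers $U_1,\dots,U_t$ of $\nu$ vertices each and edges only between consecutive layers. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: every layer can be partitioned into classes $0,\dots,Q-1$ of size at least $(1-\varepsilon)\nu/Q$, such that each edge from class $q$ of $U_i$ to class $q'$ of $U_{i+1}$ has $q\le q'$.
\item \textsc{No}: for every $i<t$, any two subsets of $U_i$ and $U_{i+1}$ with at least $\gamma\nu$ vertices each are joined by an edge.
\end{itemize}
\end{hypothesis}

%--------------------------------------------------------------------
\section{Continuous speeds}
%--------------------------------------------------------------------

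With continuous speeds, \mapping is a convex program~\cite{ABDR,SFMT}. For \scheduling we show that the known ratio is optimal.

\begin{theorem}\label{thm:cont}
Assume Hypothesis~\ref{hyp} and fix $\alpha>1$, $\varepsilon>0$ and $H\ge1$. It is NP-hard to approximate \scheduling with continuous speeds within $2^{\alpha-1}-\varepsilon$, even under the promise that all optimal schedules have reserve $H$. With unrestricted speeds, it is also NP-hard to approximate the makespan under an energy budget within $2-\varepsilon$.
\end{theorem}

\subsection{Wide and narrow layers}

The reduction alternates \emph{wide} layers of many slow tasks with \emph{narrow} layers of few fast tasks. In the \textsc{Yes} case both kinds run simultaneously. In the \textsc{No} case they must share the available time.

We state the reduction in a form that also covers discrete speeds. In this subsection, $\kappa,\eta>0$ are arbitrary constants and $\rho=\kappa+\eta$. For $c\in\{\kappa,\eta\}$ define the linear function
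\[
\ell_c(x)=\rho^\beta\,(\alpha-\beta\rho x/c).
\]

\begin{lemma}\label{lem:red}
Fix $\delta>0$, an integer $Q\ge3$, a set of speeds $\Sp\subseteq(0,\infty)$, and positive constants $\sigma_0,\dots,\sigma_K$ and $\pi_1,\dots,\pi_K$ such that:
\begin{itemize}
\item[(P)] $\sum_t\pi_t\le1+1/Q$, and $\sigma_t^\alpha\ge4Q(\kappa/\eta)\,\sigma_0^\alpha$ for all $t\ge1$;
\item[(W)] $(u/\sigma_0)^\beta\ge\ell_\eta(\sigma_0/u)$ for all $u\in\Sp$;
\item[(N)] $\sum_t\pi_t(u_t/\sigma_t)^\beta\ge\ell_\kappa(y)$ whenever $u_1,\dots,u_K\in\Sp$ and $y\ge\max_t\sigma_t/u_t$.
\end{itemize}
Under Hypothesis~\ref{hyp}, given $G$, $m$, $D$ and a number $\En$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: a feasible $\delta$-fine schedule with speeds in $\{\sigma_0,\dots,\sigma_K\}$ has energy at most $\En$.
\item \textsc{No}: every feasible schedule with speeds in $\Sp$ has energy at least $(1-O(1/Q))\,\rho^\beta\En$, where the hidden constant depends only on $\alpha$.
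\end{itemize}
The weights in these instances are positive constants, and $\En=O(n)$.
\end{lemma}

\begin{proof}
Let $\tau=1+1/Q$ and fix an integer $b\ge\max\{Q,1/\delta\}$. Apply Hypothesis~\ref{hyp} with $2b$ layers, $\varepsilon=1/Q^2$ and $\gamma=1/Q$. In the \textsc{Yes} case, each class then has at most $\tau\nu/Q$ vertices.

\emph{Construction.} Let $N$ be a large constant multiple of $Q^2$. Each vertex of an odd layer becomes $QN$ tasks of weight $\sigma_0/Q$. Each vertex of an even layer becomes, for every $t=1,\dots,K$,
\[
n_t=\left\lceil N\,\frac{\kappa\pi_t\sigma_0^\alpha}{\eta\,\sigma_t^\alpha}\right\rceil
\]
tasks of \emph{type $t$} and weight $\sigma_t$. We take $N$ so large that rounding up increases each $n_t$ by a factor of at most $\tau$. Then (P) gives $\sum_tn_t\le\tau^2N/(4Q)\le N/Q$. For every edge, all tasks of its endpoint in the earlier layer precede all tasks of its other endpoint. Set
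\[
m=\tau^2\nu N,\qquad D=b\tau+1,\qquad Z=\nu N\sigma_0^\alpha/\eta,\qquad \En=\tau^2\rho\,bZ .
\]

\emph{The \textsc{Yes} case.} For $i=1,\dots,b$, run all tasks of class $q$ of $U_{2i-1}$ at speed $\sigma_0$ during
\[
\bigl[(i-1)\tau+q/Q,\ (i-1)\tau+(q+1)/Q\bigr).
\]
Run the tasks of class $q$ of $U_{2i}$ during the following time unit, which ends at $i\tau+q/Q$, using speed $\sigma_t$ for type $t$. Since edges never lead to a smaller class, all precedences are respected.

The intervals of the odd layers are pairwise disjoint, so their tasks occupy at most $\tau\nu N$ cores. For each $q$, at most one even layer is running, so the even layers occupy at most $\tau\nu N/Q$ cores. Thus $m$ cores suffice. The schedule ends by $D$, and every task takes time at most $1\le\delta D$. An odd layer consumes $\eta Z$, and an even layer consumes at most $\tau\kappa Z\sum_t\pi_t\le\tau^2\kappa Z$. The total is at most $\En$.

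\emph{The \textsc{No} case.} Consider a feasible schedule with speeds in $\Sp$. Call a vertex \emph{finished} once all its tasks are. Let $t_0=0$, and let $t_i$ be the first time at which $(1-1/Q)\nu$ vertices of $U_i$ are finished.

At any time before $t_i$, more than $\nu/Q$ vertices of $U_i$ are unfinished. None of them is adjacent to a vertex of $U_{i+1}$ that has started a task. Hence fewer than $\nu/Q$ vertices of $U_{i+1}$ start a task before $t_i$. With $\xi=1-2/Q$, it follows that for every $i$ at least $\xi\nu$ vertices of $U_i$ run all their tasks within $[t_{i-1},t_i]$. We count only the energy of these tasks. The numbers $y_i=t_i-t_{i-1}$ are positive and sum to at most $D$.

Let $i$ be even, and let $u_t$ be the least speed of a counted task of type $t$ in $U_i$. Then $\sigma_t/u_t\le y_i$. By (N), the layer consumes at least
\[
\xi\nu\sum_tn_t\sigma_tu_t^\beta\ \ge\ \xi\kappa Z\,\ell_\kappa(y_i)\ \ge\ Z\rho^\beta(\alpha\xi\kappa-\beta\rho y_i).
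\]
Let $i$ be odd. By (W), a task of $U_i$ that runs for time $x/Q$ consumes at least $\sigma_0^\alpha\ell_\eta(x)/Q$. There are at least $\xi\nu QN$ counted tasks, and their running times sum to at most $my_i$. The layer therefore consumes at least
\[
\sigma_0^\alpha\rho^\beta(\alpha\xi\nu N-\beta\rho\,my_i/\eta)=Z\rho^\beta(\alpha\xi\eta-\beta\rho\tau^2y_i).
\]
Summing over the layers and using $D\le b(1+2/Q)$, the energy is at least
\begin{equation}\label{eq:no}
Z\rho^\alpha(\alpha\xi b-\beta\tau^2D)\ \ge\ (1-O(1/Q))\,\rho^\beta\En .
\end{equation}

Finally, irrational constants may be replaced by close rationals, both in the weights and among the speeds. This changes all processing times and energies by factors arbitrarily close to $1$. It does not affect the claim, because the left side of~\eqref{eq:no} is continuous in $D$.
\end{proof}

In the \textsc{Yes} case, a schedule of energy at most $\En$ uses no speed above $(\En/\min_jw_j)^{1/\beta}$, which is polynomial in $n$. When applying the lemma we choose $s_{\min}\le\min_t\sigma_t$ and take $s_{\max}$ at least $H$ times this bound. Then \emph{every schedule of energy at most $\En$ has reserve $H$}.

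\subsection{\scheduling problem}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Apply Lemma~\ref{lem:red} with $\kappa=\eta=1$, $\Sp=(0,\infty)$, $K=1$, $\pi_1=1$, $\sigma_0=1$ and $\sigma_1=4Q$. The line $\ell_1(x)=2^\beta(\alpha-2\beta x)$ is the tangent at $x=1/2$ of the convex decreasing function $x^{-\beta}$. This gives (W) and (N), and (P) is clear. The first claim follows for large $Q$.

For the second claim, use the energy budget $\En$. In the \textsc{Yes} case the makespan is at most $D$. In the \textsc{No} case, take a schedule within the budget and let $cD$ be its makespan. Multiplying all speeds by $c$ gives a feasible schedule of energy at most $c^\beta\En$. Hence $c^\beta\ge(1-O(1/Q))2^\beta$.
\end{proof}

%--------------------------------------------------------------------
\section{Discrete speeds}
%--------------------------------------------------------------------

From now on $r>1$, and $\kappa$, $\eta$, $\rho$ are the constants in~\eqref{eq:const}. We abbreviate
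\[
R=r^\beta,\qquad M=\left(\frac{r^\alpha-1}{\alpha(r-1)}\right)^{1/\beta},\qquad\text{so that}\quad \eta=\kappa M/r .
\]
Direct integration gives
\begin{equation}\label{eq:means}
\kappa=\int_0^1\bigl(R-u(R-1)\bigr)^{1/\beta}\,du,\qquad M^\beta=\frac1{r-1}\int_1^rp^\beta\,dp .
\end{equation}
Thus $1<\kappa<r$ and $1<M<r$. In particular, $\rho<r+\eta<2r$.

\subsection{\mapping problem}

Rounding the optimal continuous speeds up gives an $r^{\alpha-1}$-approximation~\cite{SFMT}. We show that this is optimal on every processor.

We use the following consequence of Svensson's theorem on vertex deletion in acyclic graphs~\cite{Sve13}. Assume the Unique Games Conjecture. For every $\gamma>0$ there is an integer $\ell$ such that, given a directed acyclic graph on $\nu$ vertices, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some set of at least $(1-\gamma)\nu$ vertices contains no directed path on $\ell$ vertices.
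\item \textsc{No}: every set of at least $\gamma\nu$ vertices contains such a path.
\end{itemize}

\begin{theorem}\label{thm:map}
Assume the Unique Games Conjecture. For every fixed set of at least two speeds, every $\alpha>1$ and every $\varepsilon>0$, it is NP-hard to approximate \mapping within $r^{\alpha-1}-\varepsilon$.
\end{theorem}

\begin{proof}
Choose $i$ with $v_{i+1}=rv_i$. Number the vertices $1,\dots,\nu$ in topological order, and let $\omega=(1-1/r)/\nu$. Each vertex gets $C=\lceil\nu^2(v_k/v_i)^\alpha/\gamma\rceil$ independent \emph{main} tasks of weight $(1+\omega)v_i$. We add \emph{delay} tasks, specified by their running times at speed $v_k$:
\begin{itemize}
\item for each vertex $j$, a task of length $j-1$ before its main tasks and a task of length $\nu-j$ after them;
\item for each arc $(j,j')$, a task of length $j'-j-1$ between the main tasks of $j$ and those of $j'$.
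\end{itemize}
Every task has its own core, and $D=\nu+(\ell-1)\omega$. A maximal path through $t$ main tasks follows a path on $t$ vertices of the given graph, and its delay tasks have total length $\nu-t$. Let $B=C\nu(1+\omega)v_i^\alpha$ be the energy of all main tasks at speed $v_i$. The delay tasks consume at most $\nu^3v_k^\alpha\le\gamma B$.

In the \textsc{Yes} case, run the main tasks of the large set at speed $v_i$, the other main tasks at speed $v_{i+1}$, and the delay tasks at speed $v_k$. A path with only slow main tasks has $t<\ell$, so its length is $\nu+t\omega\le D$. Any other path has length at most $\nu+t\omega-(1+\omega)(1-1/r)\le\nu$. The energy is at most $(1+\gamma R+\gamma)B$.

In the \textsc{No} case, take a feasible solution and consider the vertices that have a main task of speed at most $v_i$. They contain no path on $\ell$ vertices, since such a path would take time at least $\nu+\ell\omega>D$. So there are fewer than $\gamma\nu$ of them, and the energy is at least $(1-\gamma)RB$. The ratio of the two bounds tends to $R$ as $\gamma\to0$.
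\end{proof}

\subsection{\scheduling problem}

We present two algorithms: (1) \knp for arbitrary task lengths, and (2) \thr, which is asymptotically optimal for short tasks under Hypothesis~\ref{hyp}. Each has a parameter $h\ge1$, sets $T=D/h$, and solves the convex program
\begin{align}
\min\ \sum_{j\in V}&\,w_j^\alpha/x_j^{\beta} \label{cp:1}\\
\text{s.t.}\quad \sum_{j\in V}x_j&\le mT,\\
x_j\le d_j&\le T, &&\forall j\in V,\\
d_i+x_j&\le d_j, &&\forall (i,j)\in E,\\
w_j/v_k\le x_j&\le\min\{w_j/v_1,\ \delta T\}, &&\forall j\in V. \label{cp:2}
\end{align}
Tasks of weight zero have $x_j=0$, consume no energy and need no rounding.

Let $x$ be an optimal solution and $\bar\En$ its value. Multiplying all speeds of a feasible $\delta$-fine schedule with reserve $h$ by $h$ gives a solution of this program. So $\bar\En$ is at most $h^\beta$ times the energy of any such schedule. To obtain the ratio $h^\beta$, it remains to find a schedule with eligible speeds, \emph{energy at most $\bar\En$ and length at most $hT$}.

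\subsubsection{Rounding the speeds}

Let $s_j=w_j/x_j$. Let $v_j^-$ be the largest eligible speed not above $s_j$, and $v_j^+$ the smallest eligible speed not below $s_j$. Define $q_j\in[0,1)$ by
\[
q_j(v_j^-)^\beta+(1-q_j)(v_j^+)^\beta=s_j^\beta ,
\]
with $q_j=0$ if $s_j$ is eligible. For a threshold $u\in[0,1)$, we run task $j$ at speed $v_j^-$ if $u<q_j$ and at speed $v_j^+$ otherwise. Let $p_j(u)$ be the resulting processing time.

\begin{lemma}\label{lem:round}
Let $u$ be uniformly distributed in $[0,1)$.
\begin{itemize}
\item[(a)] The expected energy is $\bar\En$.
\item[(b)] There is a function $\lambda\colon[0,1)\to[1,r]$ of mean $\kappa$ such that $p_j(u)\le\lambda(u)\,x_j$ for all $j$ and $u$.
\item[(c)] The expectation of $p_j(u)$ is at most $\eta x_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the definition of $q_j$. For the other parts, scale the speeds so that $v_j^-=1$. Then $v_j^+\le r$.

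For (b), let $\lambda(u)=(R-u(R-1))^{1/\beta}$, which has mean $\kappa$ by~\eqref{eq:means}. If $u\ge q_j$, then $p_j(u)\le x_j$. Otherwise
\[
u<q_j=1-\frac{s_j^\beta-1}{(v_j^+)^\beta-1}\le1-\frac{s_j^\beta-1}{R-1},
\]
which gives $p_j(u)/x_j=s_j<\lambda(u)$.

For (c), the convex function $y^{-1/\beta}$ lies below its chord on $[1,R]$. Hence every speed $v\in[1,r]$ satisfies $1/v\le c_0-c_1v^\beta$, where
\[
c_0=\frac{r^\alpha-1}{r(R-1)},\qquad c_1=\frac{r-1}{r(R-1)} .
\]
The $\beta$-th power of the rounded speed has expectation $s_j^\beta$. So the expectation of $p_j(u)/x_j$ is at most $s_j(c_0-c_1s_j^\beta)$. This expression is largest when $s_j^\beta=c_0/(\alpha c_1)=M^\beta$, where its value is $Mc_0\beta/\alpha=\eta$.
\end{proof}

\subsubsection{\knp}

Set $h=r+\eta$ and $\delta=1$. Consider the fractional knapsack problem in which each task takes a convex combination of its two rounded speeds, the volume is at most $\eta mT$, and the energy is minimized. The greedy algorithm solves it with at most one fractional task. We give that task its lower speed and apply list scheduling.

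\begin{theorem}\label{thm:knp}
\knp has ratio $(r+\eta)^{\alpha-1}$ against schedules with reserve $r+\eta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, the fractions $q_j$ form a knapsack solution of energy $\bar\En$. Slowing down the fractional task does not increase the energy, and it adds at most $rT$ to the volume. Every task takes time at most $rx_j$, so every path has length at most $rT$. By~\eqref{eq:graham}, the schedule has length at most $\eta T+rT/m+(1-1/m)rT=hT$.
\end{proof}

\subsubsection{\thr}

Lemma~\ref{lem:round} and~\eqref{eq:graham} give length at most $\rho T$ in expectation. To meet the deadline with certainty, we use two thresholds in different parts of the time horizon. Given $\delta\in(0,1]$, set $h=\rho+5(r-1)\delta$.

Start every task as early as possible on unboundedly many cores, with processing times $x$. Number the tasks so that their starting times satisfy $0=a_1\le\dots\le a_n$, and let $a_{n+1}=\Lambda\le T$ be the length of this schedule. Some task is running at every instant of $[0,\Lambda)$, and no task is longer than $\delta T$. Therefore $a_{j+1}-a_j\le\delta T$ for all $j$.

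\emph{Step 1: two thresholds.} The thresholds produce at most $n+1$ different vectors $p$ of processing times, and these are ordered componentwise. For each of them, let $\En(p)$ be its energy and put
\[
\lambda_p=\max\Bigl\{1,\ \max_{j:\,x_j>0}p_j/x_j\Bigr\},\qquad g(p)=\lambda_p\Lambda+\frac1m\sum_jp_j .
\]
By Lemma~\ref{lem:round}, a convex combination of the points $(g(p),\En(p))$ has first coordinate at most $\rho T$ and second coordinate $\bar\En$. On the lower boundary of their convex hull we thus find vectors $p\ge p'$ and $\theta\in[0,1]$ with
\begin{equation}\label{eq:mix}
\theta g(p)+(1-\theta)g(p')\le\rho T,\qquad \theta\,\En(p)+(1-\theta)\,\En(p')\le\bar\En .
\end{equation}

\emph{Step 2: a cyclic interval.} Write $\lambda=\lambda_p$ and $\lambda'=\lambda_{p'}$, and give task $j$ the size
\[
g_j=(\lambda-\lambda')(a_{j+1}-a_j)+(p_j-p'_j)/m .
\]
These sizes sum to $g(p)-g(p')$. If $p_j\ne p'_j$, then $p'_j\le x_j$ and $p_j\le rp'_j$. Hence $0\le g_j\le2(r-1)\delta T$.

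If all sizes vanish, then $p=p'$ and we take $J=\emptyset$. Otherwise, place arcs of lengths $g_1,\dots,g_n$ in this order around a circle. Take a window covering a fraction $\theta$ of the circle, and let $J$ be the set of tasks whose arcs meet it. Then $J$ is a cyclic interval of indices, and
\begin{equation}\label{eq:window}
\sum_{j\in J}g_j\le\theta\bigl(g(p)-g(p')\bigr)+4(r-1)\delta T .
\end{equation}
The tasks in $J$ get processing times $p_j$, and the others get $p'_j$. We choose the position of the window that minimizes the energy.

\emph{Step 3: the schedule.} We apply list scheduling with these processing times.

\begin{theorem}\label{thm:thr}
Let $h=\rho+5(r-1)\delta$. \thr has ratio $h^{\alpha-1}$ against $\delta$-fine schedules with reserve $h$. Apart from solving the convex program, it uses $O(|E|+n\log(nk))$ arithmetic operations.
\end{theorem}

\begin{proof}
If the window is placed uniformly at random, each task lies in $J$ with probability at least $\theta$. No task consumes more energy under $p$ than under $p'$. By~\eqref{eq:mix}, the best position therefore has energy at most $\bar\En$.

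To bound the paths, define a function $f$ on $[0,\Lambda)$ that equals $\lambda$ on $[a_j,a_{j+1})$ if $j\in J$ and equals $\lambda'$ there otherwise. The intervals $I_j=[a_j,a_j+x_j)$ of the tasks on a path are disjoint. A task $j\notin J$ takes time at most $\lambda'x_j\le\int_{I_j}f$.

A task $j\in J$ takes time at most $\lambda x_j$. This equals $\int_{I_j}f$ unless $I_j$ meets $[a_i,a_{i+1})$ for some $i\notin J$ with $i>j$. Since $J$ is a cyclic interval, there is at most one index $i_0\in\{2,\dots,n\}$ with $i_0-1\in J$ and $i_0\notin J$. In the exceptional case $j<i_0\le i$, so $I_j$ contains the point $a_{i_0}$. A path has at most one such task, and its excess is at most $(\lambda-\lambda')x_j\le(r-1)\delta T$. Thus
\[
L\le\lambda'\Lambda+(\lambda-\lambda')\sum_{j\in J}(a_{j+1}-a_j)+(r-1)\delta T .
\]
Adding $W/m$ and using \eqref{eq:window} and~\eqref{eq:mix}, we obtain
\[
L+W/m\ \le\ g(p')+\sum_{j\in J}g_j+(r-1)\delta T\ \le\ \rho T+5(r-1)\delta T=D .
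\]
By~\eqref{eq:graham}, the schedule is feasible.

The rounded speeds are found by binary search. After sorting the $q_j$ and the $a_j$, Steps~1 and~2 need prefix sums and maxima, one planar convex hull and one sweep around the circle. List scheduling takes $O(|E|+n\log n)$ operations.
\end{proof}

\subsubsection{A matching lower bound}

We now show that both summands of $\rho$ are unavoidable at the same time. The wide layers are placed at the worst position between two eligible speeds. The narrow layers contain tasks at all positions, weighted so that no threshold is better than another.

\begin{theorem}\label{thm:lower}
Assume Hypothesis~\ref{hyp}. Fix $\alpha>1$, a rational $r>1$, $\varepsilon,\delta>0$ and $H\ge1$. Given a number $\En$ and an instance of \scheduling with discrete speeds of ratio at most $r$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: a feasible $\delta$-fine schedule with reserve $H$ has energy at most $\En$.
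\item \textsc{No}: every feasible schedule with eligible speeds has energy at least $(\rho^{\alpha-1}-\varepsilon)\En$.
\end{itemize}
If $\alpha\ge3$, or if $\alpha\ge2$ and $r\le2$, we may require in the \textsc{Yes} case that this schedule uses only eligible speeds and that all optimal schedules have reserve~$H$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:red} with a large $Q$ and with $\Sp=\{r^i:i\in\mathbb Z\}$. The instance retains only the $O(\log n)$ speeds in the range described after that lemma. For integers $K$ and $\Gamma$, and for $t=1,\dots,K$, let
\[
\sigma_0=\frac{M}{r\rho},\qquad p_t=1+\frac{t(r-1)}K,\qquad \sigma_t=\frac{p_t\,r^{\Gamma t}}{\rho},\qquad \pi_t=\frac{\alpha(r-1)}{K(r^\alpha-1)}\,p_t^\beta .
\]
The sum $\sum_t\pi_t$ is an upper Riemann sum of an integral of value $1$. We fix $K$ so that $1\le\sum_t\pi_t\le1+1/Q$. Moreover, $\sigma_t\ge r^\Gamma\sigma_{t-1}$ for all $t\ge1$, so (P) holds for large $\Gamma$.

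\emph{Condition (W).} The definitions of $\kappa$ and $M$ give
\[
\alpha-\beta/\kappa=(r/M)^\beta,\qquad \alpha-\beta r/\kappa=M^{-\beta} .
\]
Since $\rho\sigma_0/\eta=1/\kappa$, these identities say that $\ell_\eta(x)=x^{-\beta}$ at $x=\sigma_0$ and at $x=r\sigma_0$. By convexity,
\begin{equation}\label{eq:secant}
\ell_\eta(x)\le x^{-\beta}\qquad\text{for all } x>0 \text{ outside } (\sigma_0,r\sigma_0).
\end{equation}
For $u\in\Sp$, the number $\sigma_0/u$ lies outside this interval. This proves (W).

\emph{Condition (N).} Let $z=\rho y$ and $\iota(p)=\lfloor\log_r(z/p)\rfloor$. If $u_t\in\Sp$ and $\sigma_t/u_t\le y$, then $\rho\sigma_t/u_t=p_tr^i$ for an integer $i\le\iota(p_t)$. Hence
\[
(u_t/\sigma_t)^\beta\ge\rho^\beta p_t^{-\beta}R^{-\iota(p_t)} .
\]
The function $R^{-\iota(p)}$ is nondecreasing in $p$, so
\[
\sum_t\pi_t(u_t/\sigma_t)^\beta\ge\rho^\beta\varphi(z),\qquad\text{where}\quad
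\varphi(z)=\frac{\alpha}{r^\alpha-1}\int_1^rR^{-\iota(p)}\,dp .
\]
For $z\in[1,r]$, the integral equals $(z-1)+R(r-z)$, which gives $\varphi(z)=\alpha-\beta z/\kappa$. Also $\varphi(rz)=\varphi(z)/R$ for all $z>0$. Thus $\varphi$ is continuous, and it is linear on each interval $[r^i,r^{i+1}]$ with slope $-(\beta/\kappa)(rR)^{-i}$. These slopes increase with $i$, so $\varphi$ is convex. Consequently $\varphi(z)\ge\alpha-\beta z/\kappa$ for all $z>0$. This is (N), and the first claim follows.

\emph{Making the \textsc{Yes} schedule eligible.} Suppose that $\alpha\ge3$, or that $\alpha\ge2$ and $r\le2$. Add $\sigma_0,\dots,\sigma_K$ to $\Sp$. The ratio of consecutive speeds remains at most $r$. We check that (W) and (N) still hold for large $\Gamma$.

For (W), the speeds $\sigma_t$ with $t\ge1$ give $\sigma_0/\sigma_t\le r^{-\Gamma}\le\sigma_0$. The speed $\sigma_0$ gives $x=1$. Since $\kappa\ge\beta r/\alpha\ge r/2$, we have $\rho=\kappa(1+M/r)\ge(r+M)/2\ge M$. Hence $1\ge M/\rho=r\sigma_0$, and~\eqref{eq:secant} applies to all added speeds.

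For (N), first let $y<1$. Then $u_t>\sigma_t$ for all $t$. If no $u_t$ is an added speed, the argument above applies. Otherwise $u_t\ge r^\Gamma\sigma_t$ for some $t$. For large $\Gamma$, the left side of (N) is then at least $\pi_1R^\Gamma\ge\alpha\rho^\beta\ge\ell_\kappa(y)$.

Now let $y\ge1$. The left side of (N) is at least $y^{-\beta}\ge1-\beta(y-1)$, and the slope of $\ell_\kappa$ is $-\beta\rho^\alpha/\kappa\le-\beta$. It therefore suffices to show
\[
\ell_\kappa(1)=\rho^\beta(1-\beta M/r)\le1 .
\]
If $\alpha\ge3$, then $M^\beta\ge R/\alpha$ gives $M/r\ge\alpha^{-1/\beta}\ge1/\sqrt3$. As $\beta\ge2$, we get $\ell_\kappa(1)<0$. If $\alpha\ge2$ and $r\le2$, then~\eqref{eq:means} and Jensen's inequality give $M\ge(r+1)/2\ge3r/4$. Therefore
\[
1-\beta M/r\ \le\ \tfrac14\bigl(1-3(\beta-1)\bigr)\ \le\ \tfrac14e^{-3(\beta-1)}\ \le\ 4^{-\beta}\ \le\ \rho^{-\beta},
\]
where the last step uses $\rho<2r\le4$.

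The \textsc{Yes} schedule of Lemma~\ref{lem:red} now uses eligible speeds. So every optimal schedule has energy at most $\En$, and hence reserve $H$.
\end{proof}

An algorithm of ratio below $\rho^{\alpha-1}$ would separate the two cases. Under Hypothesis~\ref{hyp}, and unless $\mathrm P=\mathrm{NP}$, Theorems~\ref{thm:thr} and~\ref{thm:lower} thus identify $\rho^{\alpha-1}$ as the limit of the best achievable ratio as $\delta\to0$, for every fixed reserve $H>\rho$.

No hypothesis is needed to see that the convex program itself cannot certify a better ratio. Join consecutive layers completely in the construction above. The \textsc{No} bound then holds. Yet the speeds $\sigma_0,\dots,\sigma_K$ give a solution of \eqref{cp:1}--\eqref{cp:2} with $T=D$ and value at most $\En$, because paths have length at most $b\tau$ and the volume is at most $b\tau\nu N$.

%--------------------------------------------------------------------
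\section{Numerical comparison}
%--------------------------------------------------------------------

Table~\ref{tab} evaluates the guarantees for cubic power, to which both parts of Theorem~\ref{thm:lower} apply. For quadratic power the threshold is $\rho=(r+1)(3r+1)/(4r)$. For any fixed $\alpha$ and closely spaced speeds, $\rho=2+(r-1)/2+O((r-1)^2)$. To first order, the unavoidable loss from discrete speeds is therefore a quarter of the loss in the bound $2r=2+2(r-1)$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & $r=1.1$ & $r=1.25$ & $r=1.5$ & $r=2$\\
\hline
Previous ratio $(2r)^2$ \cite{SFMT} & 4.84 & 6.25 & 9.00 & 16.00\\
\knp, $(r+\eta)^2$ & 4.42 & 5.15 & 6.57 & 10.16\\
\thr as $\delta\to0$, and lower bound, $\rho^2$ & 4.22 & 4.62 & 5.43 & 7.53\\
\hline
\end{tabular}
\caption{Ratios for \scheduling with discrete speeds and $\alpha=3$, rounded to two decimals. The first row needs reserve $2$. Our algorithms need a reserve equal to the square root of their ratio.}
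\label{tab}
\end{table}

%--------------------------------------------------------------------
\section{Conclusions}
%--------------------------------------------------------------------

Under the stated complexity assumptions, the ratios $2^{\alpha-1}$ and $r^{\alpha-1}$ cannot be improved. When discrete speeds and the schedule are chosen together, the tasks are short and there is enough speed reserve, the threshold is $\rho^{\alpha-1}$. One convex program and a near-linear rounding step approach it.

Some cases remain open. If single tasks may take a constant fraction of the deadline, we only locate the threshold between $\rho^{\alpha-1}$ and $(r+\eta)^{\alpha-1}$. For $\alpha<2$, and for $2\le\alpha<3$ with $r>2$, our lower bound is stated only against continuous-speed schedules. Finally, the lower bounds for \scheduling use many cores and a wide range of speeds, so a particular chip may admit a better ratio.

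\end{document}
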